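# A short proof of the geometric obstruction to almost global synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markdahl showed that a closed curve of locally minimum length on a Riemannian manifold carries local minimizers of the intrinsic disagreement function of a weighted cycle. The set of these minimizers is stable if it is strict, and asymptotically stable if it is an isolated critical set. The known proofs pass through three auxiliary optimization problems and the inversion of a block matrix. This paper replaces those steps by a single completion of the square. The companion theorem, that extrinsic consensus is not almost global on a closed, multiply connected manifold, is proved using straight polygons in the ambient space. That proof also gives an explicit number of agents.

*Key words:* Synchronization, consensus, Riemannian manifolds, closed geodesics, gradient flows.

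## 1 Introduction

A ring of mutually attracting agents on a manifold behaves like an elastic band, which can get caught on a neck or around a hole. Markdahl [2018] made both possibilities precise. His Theorem 14 concerns agents that measure geodesic distances and lie along a closed curve of locally minimum length. His Theorem 15 concerns agents that measure chordal distances on a multiply connected manifold. This paper gives short, self-contained proofs of both theorems.

The closest earlier proof of the first theorem, besides the original, is that of Markdahl [2021, Theorem 18 and Proposition 8]. Both add a length constraint to the minimization problem, pass to a family of quadratic programs, relax their sign constraints, and solve the Lagrange equations by block inversion. Niu [2026] gives a short analysis of the intrinsic flow with equal weights, based on a maximum principle for the edge lengths. The main theorem there decides when contractibility of the initial loop predicts synchronization. It does not address local minimality, unequal weights, or chordal distances.

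The proof below writes the disagreement function as a constant, plus a multiple of the excess length of the ring, plus a sum of squares. Local minimality can be read off from this identity, and so can the strictness statement of Markdahl [2021]. The underlying idea is classical. It is the Cauchy–Schwarz comparison of length and energy, applied to broken geodesics [Milnor, 1963, §§12 and 16]. For the relation between sums of squared distances and closed geodesics, see also Bott [1982], Sormani [2007, §10], and Adelstein and Epstein [2017]. No theorem of that theory is needed here. The passage from minimality to stability is the usual Lyapunov argument, much as in Markdahl [2021], and is included in full.

For the second theorem we keep Markdahl's idea that a ring of small energy cannot change its homotopy class. The simplification is to join the agents by straight segments inside a tubular neighborhood. The resulting polygon depends linearly on the agents. The injectivity radius, the exponential map, and the control of geodesic distance by chordal distance all drop out.

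## 2 Preliminaries

Throughout, $(\mathcal M,g)$ is a smooth, connected, complete Riemannian manifold with distance $d_g$. It is *closed* if it is compact, and *multiply connected* if some closed curve in it is not contractible. Such a curve can be chosen piecewise smooth and of unit speed.

Write $l(c)$ for the length of a piecewise smooth curve $c$. As in Klingenberg [1978], closed curves carry the $H^1$ topology, that of uniform convergence together with $L^2$ convergence of velocities.

**Definition 1.** A unit speed curve $\gamma:\mathbb R/L\mathbb Z\to\mathcal M$, $L>0$, has *locally minimum length* if $l(c)\ge L$ for all closed curves $c$ near $\gamma$. The minimum is *strict* if equality holds only for orientation preserving reparametrizations of $\gamma$.

A local minimizer in the uniform topology is also one in $H^1$, so both conventions are covered. The definition is invariant under the shifts $\gamma\mapsto\gamma(s+\cdot)$.

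We use three textbook facts. See Lee [2018, Chapters 6 and 10] for the first two and Lee [2013, Chapter 6] for the third.

* **(F1)** Closed bounded sets are compact, and any two points are joined by a shortest path. At constant speed, shortest paths and closed curves of locally minimum length are smooth geodesics.
* **(F2)** A geodesic from $p$ to $q$ that is shorter than the injectivity radius $\operatorname{inj}_p\mathcal M$ is the unique shortest path between them. Moreover, $d_g^2$ is smooth near $(p,q)$, and $\nabla_p d_g(p,q)^2=-2\log_p q$.
* **(F3)** If $\mathcal M$ is a closed submanifold of a Euclidean space, then for some $\rho>0$ the set $\mathcal T$ of points at distance less than $\rho$ from $\mathcal M$ retracts continuously onto $\mathcal M$.

A compact set $\mathcal S$ of equilibria is *stable* if solutions that start sufficiently near $\mathcal S$ remain in any prescribed neighborhood of it. It is *asymptotically stable* if, in addition, all solutions that start sufficiently near it approach it. It is *almost globally asymptotically stable* (AGAS) if it is stable and attracts all initial conditions outside a set of measure zero.

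## 3 Consensus on Riemannian manifolds

There are $N\ge3$ agents, indexed modulo $N$. They communicate over the cycle graph $\mathcal H_N$, whose edge $\{i,i+1\}$ has weight $w_i>0$. A solution *synchronizes* if it approaches the consensus manifold $\mathcal C=\{(p,\dots,p)\mid p\in\mathcal M\}\subset\mathcal M^N$.

### 3.1 Intrinsic consensus

The intrinsic disagreement function and its flow are
$$
V(y)=\tfrac12\sum_{i=1}^N w_i\,d_g(y_i,y_{i+1})^2,\qquad \dot y=-\nabla V(y). \tag{1}
$$
Where (F2) applies, the flow reads $\dot y_i=w_{i-1}\log_{y_i}y_{i-1}+w_i\log_{y_i}y_{i+1}$.

### 3.2 Extrinsic consensus

Let $\mathcal M\subset\mathbb R^{n\times m}$ have the metric induced by the Frobenius norm. The extrinsic disagreement function and its flow on $\mathcal M^N$ are
$$
U(\mathbf X)=\tfrac12\sum_{i=1}^N w_i\|\mathbf X_{i+1}-\mathbf X_i\|^2,\qquad \dot{\mathbf X}=-\nabla U(\mathbf X). \tag{2}
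$$
Along the respective flows, $\dot V=-|\nabla V|^2$ and $\dot U=-|\nabla U|^2$.

### 3.3 Consensus optimization

The graph is *$(\mathcal M,g)$-synchronizing* if $V$ has no local minimizer outside $\mathcal C$.

**Definition 2.** Let $\mathcal S$ be a compact set of local minimizers on which $V$ is constant. It is a *strict local minimizer* if $V$ is larger at all other points of some neighborhood of $\mathcal S$. It is *isolated critical* if some neighborhood of $\mathcal S$ contains no other critical points of $V$.

## 4 Main results

Both theorems use the same placement of the agents. Given a unit speed closed curve $\gamma$ of length $L$, put
$$
\lambda=\frac{L}{\sum_{j=1}^N w_j^{-1}},\qquad a_i=\frac{\lambda}{w_i},\qquad t_i=\sum_{j=1}^{i-1}a_j,\qquad V_*=\tfrac12\lambda L .
$$
Thus $w_ia_i=\lambda$ and $0=t_1<\dots<t_{N+1}=L$. Cutting $\gamma$ into arcs of lengths $a_1,\dots,a_N$, from an arbitrary starting point, gives the compact set
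$$
\mathcal S=\bigl\{(\gamma(s+t_i))_{i=1}^N\ \big|\ s\in\mathbb R/L\mathbb Z\bigr\}.
$$

### 4.1 Intrinsic consensus

Say that $x\in\mathcal S$ *traces* $\gamma$ if each of its $N$ arcs is the unique shortest path between its endpoints. In other words, $\gamma$ is the closed broken geodesic through $x$. By (F1) and (F2), this follows from Markdahl's spacing condition
$$
a_i<\operatorname{inj}_{x_i}\mathcal M\quad\text{for all }i. \tag{3}
$$
Markdahl [2018] prints (3) only for the stability assertions, but his proof of minimality also uses that $x$ traces $\gamma$. The hypothesis is explicit in Markdahl [2021], and Example 5 shows that it cannot be omitted.

**Theorem 3.** *Let $\gamma$ be a closed curve of locally minimum length in $(\mathcal M,g)$.*

*(i) If $x\in\mathcal S$ traces $\gamma$, then $x$ is a local minimizer of $V$ and $V(x)=V_*>0$. In particular, $\mathcal H_N$ is not $(\mathcal M,g)$-synchronizing.*

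*(ii) Suppose that every $x\in\mathcal S$ traces $\gamma$ and that $V$ is $C^2$ near $\mathcal S$. Both are true if (3) holds on $\mathcal S$. If $\mathcal S$ is a strict local minimizer, then it is stable under (1). If it is isolated critical, then it is asymptotically stable. In either case $\mathcal C$ is not AGAS.*

**Proof.** (i) For $y\in\mathcal M^N$ write $d_i=d_g(y_i,y_{i+1})$. Since $w_ia_i=\lambda$ and $\sum_i a_i=L$, expanding the squares gives
$$
V(y)=V_*+\lambda\Bigl(\sum_{i=1}^N d_i-L\Bigr)+\tfrac12\sum_{i=1}^N w_i(d_i-a_i)^2. \tag{4}
$$
At $y=x$ we have $d_i=a_i$, so $V(x)=V_*$. It remains to see that $\sum_i d_i\ge L$ for $y$ near $x$.

Shift $\gamma$ so that $x_i=\gamma(t_i)$. Join consecutive points of $y$ by any shortest paths, to form the closed curve
$$
c_y(t)=\exp_{y_i}\bigl((t-t_i)v_i\bigr),\qquad t\in[t_i,t_{i+1}],\quad |v_i|=d_i/a_i .
$$
As $y\to x$, the vector $v_i$ stays bounded, and each of its limit points is the initial velocity of a unit speed shortest path from $x_i$ to $x_{i+1}$. By uniqueness, $v_i\to\dot\gamma(t_i)$. Hence $c_y\to\gamma$ in $C^1$ on each interval, and so in $H^1$. Therefore $\sum_i d_i=l(c_y)\ge L$ for $y$ near $x$.

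(ii) Let $\mathcal S$ be strict, and let $\mathcal B$ be its closed $\varepsilon$-neighborhood, which is compact. For every small $\varepsilon$, the set $\mathcal B$ has positive distance from $\mathcal C$, and $V\ge\alpha$ on $\partial\mathcal B$ for some $\alpha>V_*$. Since $\dot V\le0$, solutions that start in the open neighborhood $\{y\in\operatorname{int}\mathcal B\mid V(y)<\alpha\}$ of $\mathcal S$ never reach $\partial\mathcal B$. They exist and stay in $\mathcal B$ for all $t\ge0$. Thus $\mathcal S$ is stable and $\mathcal C$ is not AGAS.

Now let $\mathcal S$ be isolated critical. By (i), $V\ge V_*$ near $\mathcal S$. A nearby point with $V=V_*$ is then a local minimizer, hence critical, hence in $\mathcal S$. So $\mathcal S$ is strict and the previous paragraph applies. The limit set of a solution that stays in $\mathcal B$ is invariant and $V$ is constant on it, so it consists of critical points. For small $\varepsilon$ these lie in $\mathcal S$, and the solution approaches $\mathcal S$. ∎

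**Remark 4.** Identity (4) also gives the addition made in Markdahl [2021, Theorem 18]: if $\gamma$ is strict and all points of $\mathcal S$ trace it, then $\mathcal S$ is strict. Indeed, if $y$ is near $\mathcal S$ and $V(y)=V_*$, then (4) forces $d_i=a_i$ for all $i$. The curve $c_y$ then has length $L$ and unit speed, so it is a shift of $\gamma$, and $y\in\mathcal S$.

**Example 5.** Without the tracing hypothesis, $\mathcal H_N$ may be synchronizing, so that no point of $\mathcal S$ is a local minimizer. Let $\gamma$ go once around $\mathcal M=\mathbb R/6\mathbb Z$, and take $N=3$ and $w=(1,4,4)$. Then $a=(4,1,1)$, and the first arc is not a shortest path.

At a local minimizer $y$ of $V$, write $y_{i+1}=y_i+\delta_i$ with $|\delta_i|\le3$. The quadratic $\frac12\sum_i w_i(\delta_i+h_{i+1}-h_i)^2$ is at least $V(y+h)$, with equality at $h=0$. It is therefore critical at $h=0$, which gives $\delta_1=4\delta_2=4\delta_3$. Now $\sum_i\delta_i=\frac32\delta_1$ is a multiple of $6$ of modulus at most $\frac92$. Hence all $\delta_i$ vanish and $y\in\mathcal C$.

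### 4.2 Extrinsic consensus

In this section $\gamma$ need not minimize length.

**Theorem 6.** *Let $\mathcal M\subset\mathbb R^{n\times m}$ be closed and multiply connected. Let $\gamma$ be a noncontractible closed curve of length $L$, and let $\rho$ be as in (F3). If*
$$
L\max_i a_i<\rho^2, \tag{5}
$$
*then the flow (2) over $\mathcal H_N$ fails to synchronize on a nonempty open set of initial conditions, hence on a set of positive measure. For weights in an interval $[w_-,w_+]\subset(0,\infty)$, condition (5) holds whenever $N>(w_+/w_-)(L/\rho)^2$.*

**Proof.** Put $\mathbf X^*=(\gamma(t_i))_{i=1}^N$. A chord is no longer than its arc, and $\lambda=(\min_i w_i)(\max_i a_i)$. Thus (5) gives
$$
U(\mathbf X^*)\le\tfrac12\lambda L<\tfrac12\rho^2\min_i w_i=:\beta .
$$
Let $\Omega$ be the path component of $\mathbf X^*$ in $\{U<\beta\}$. It is open and forward invariant.

For $\mathbf X\in\Omega$, let $p_{\mathbf X}$ be the closed polygon in $\mathbb R^{n\times m}$ that runs affinely from $\mathbf X_i$ to $\mathbf X_{i+1}$ on $[t_i,t_{i+1}]$. Since $U(\mathbf X)<\beta$, its edges are shorter than $\rho$, so it lies in $\mathcal T$. It depends continuously on $\mathbf X$, so all these polygons are homotopic in $\mathcal T$.

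Since $a_i^2\le La_i<\rho^2$, the $i$th arc of $\gamma$ and the $i$th edge of $p_{\mathbf X^*}$ both lie in the open Euclidean ball of radius $\rho$ about $\mathbf X_i^*$. This ball is a convex subset of $\mathcal T$. Linear interpolation therefore deforms $\gamma$ into $p_{\mathbf X^*}$ within $\mathcal T$.

If a solution starting in $\Omega$ synchronized, its polygon would eventually lie in the ball of radius $\rho$ about its first vertex. Then $\gamma$ would be contractible in $\mathcal T$, and the retraction would make it contractible in $\mathcal M$. This is a contradiction. The last assertion follows from $a_i\le Lw_+/(Nw_-)$. ∎

## 5 Conclusions

The intrinsic obstruction rests on identity (4): near a curve of locally minimum length, the ring can lower its disagreement neither by shortening nor by redistributing its agents. The argument covers unequal weights and contractible curves, and it needs completeness rather than compactness. As in the original theorem, stability is asserted only for sets that are strict or isolated critical. The extrinsic obstruction needs only the decrease of $U$ and a neighborhood retraction. The resulting bound on $N$ is sufficient and is not claimed to be sharp.
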